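# HOW ADAPTIVE CAN ADA+ BE: A SHARP LIMIT ON THE ADJUSTMENT FUNCTION IN FULL-BATCH SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ADA+ framework divides the learning rate by a function $\Phi$ of the gradient scale and leaves the choice of $\Phi$ open. We study how far this choice can go. We consider the framework with its AMSGrad maximum, exact gradients, no projection, constant momentum and a small constant learning rate. The losses are smooth and convex with bounded partial derivatives, and $\Phi$ is positive, continuous and nondecreasing. We measure the error relative to the squared initial distance, uniformly in the dimension.

The rate is governed by $\psi(s)=s/\Phi(s)$. If $\psi$ is strictly increasing, as it is for every concave $\Phi$, the worst-case rate is $\Theta(1/T)$. If $\psi$ rises and then falls, the supremum of the rate exponents valid for all gradient bounds is exactly $\psi(\infty)/\max\psi$. In particular, for $\Phi(s)=(s+\Delta)^a$ this exponent is $1$ when $0\le a\le1$ and $0$ when $a>1$.

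## 1 INTRODUCTION

SGD with momentum (SGDM), Padam (Chen & Gu, 2018) and AMSGrad (Reddi et al., 2018) differ in how strongly their step sizes react to the gradient. The ADA+ paper (Anonymous) expresses this difference through one adjustment function $\Phi$. It recommends a concave function with an offset, $\Phi(s)=\sqrt{s+\Delta}$, and lists the search for other functions as future work. Its guarantee is an $\widetilde O(\sqrt T)$ regret bound on a bounded domain, whose order does not distinguish among these choices. Stronger reactions are also of interest: Lin et al. (2024) remove the square root from adaptive methods, and Zhang et al. (2026) make the degree of adaptivity tunable.

Most convex guarantees for coordinatewise methods assume that the iterates stay in a bounded set. This includes the regret bounds of Alacaoglu et al. (2020) and the dimension-dependent $O(1/T)$ bound for constant-step AMSGrad of Vaswani et al. (2020). Without that assumption, Traoré & Pauwels (2021) prove convergence of the AdaGrad iterates on smooth convex losses. Liu et al. (2023) give explicit rates, which are dimension-free for the scalar version of AdaGrad.

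The closest negative results use changing losses and omit the maximum (Reddi et al., 2018; Heilman & Mohanty, 2026), use unbounded noise (Yang et al., 2023), or use large steps under generalized smoothness (Besançon & Le, 2026).

In this work, we show that the shape of $\Phi$ alone can destroy the dimension-free rate. Our examples use one smooth convex loss, exact gradients, and nonincreasing step sizes that may be arbitrarily small. We also prove an upper bound that matches the limiting exponent whenever $s/\Phi(s)$ is unimodal. To our knowledge, it gives the first dimension-free $O(1/T)$ last-iterate rate in terms of the initial distance for unconstrained AdaPlus, Padam and AMSGrad in this setting.

## 2 PRELIMINARIES AND MOTIVATIONS

### 2.1 NOTATIONS

Scalar operations on vectors are coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=\langle x,Ax\rangle$. Throughout, $\Phi:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. Define

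$$\psi(s)=\frac{s}{\Phi(s)},\qquad \Lambda_G=\sup_{0<s\le s'\le G}\frac{\psi(s)}{\psi(s')},\qquad \Lambda_\infty=\sup_{G>0}\Lambda_G. \tag{2.1}$$

The class $\mathcal F(L,G)$ consists of all convex functions $f:\mathbb R^d\to\mathbb R$, in all dimensions, that have a minimizer $\theta^*$, an $L$-Lipschitz gradient, and $\|\nabla f\|_\infty\le G$.

### 2.2 MOTIVATIONS

A coordinate whose gradient stays at magnitude $s$ eventually moves by $\alpha\psi(s)$ per step. This suggests three types of adjustment.

- **Type I ($\psi$ increases).** Larger gradients give faster motion. Every concave $\Phi$ has this type, because $\Phi(s)/s=\Phi(0)/s+(\Phi(s)-\Phi(0))/s$ is strictly decreasing.
- **Type II ($\psi$ rises, then falls to a positive limit).** A weak gradient can carry a coordinate away faster than a strong gradient brings it back. The ratio of the two speeds is at most $\Lambda_\infty<\infty$.
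- **Type III ($\psi$ rises, then falls to zero).** This ratio is unbounded.

Our construction uses the imbalance repeatedly, on successively smaller blocks of coordinates.

## 3 THE FRAMEWORK AND THE PROPOSED CONSTRUCTION

### 3.1 GENERIC FRAMEWORK

Fix $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $1\le p<\infty$. With $m_0=v_0=0$, the unprojected framework is

$$\begin{aligned}
g_t&=\nabla f(\theta_t), & m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p, & s_t&=\max_{r\le t}v_r^{1/p},\\
\theta_{t+1}&=\theta_t-\alpha\,m_t/\Phi(s_t).
\end{aligned}\tag{3.1}$$

Its worst-case relative error is

$$\mathcal E_T=\sup_{f\in\mathcal F(L,G),\ \theta_1\ne\theta^*}\frac{f(\theta_T)-f(\theta^*)}{\|\theta_1-\theta^*\|^2}.$$

We put $\gamma_G=\sup\{\gamma:\mathcal E_T=O(T^{-\gamma})\}$ and $\gamma_\infty=\inf_{G>0}\gamma_G$. Positive constants $c,C$ may depend on all fixed parameters, including $L,G,\Phi$ and $\gamma$. They never depend on $T,d,f$ or $\theta_1$.

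### 3.2 SPECIFIC FORM OF THE HARD INSTANCE

Choose two gradient levels $h<H$ with $\psi(h)>\psi(H)$. Split the coordinates into blocks $0,\dots,n$ of geometrically decreasing size, and let $e_j$ be the indicator vector of block $j$. During a long *hold* $k$, the gradient is

$$H\sum_{j\le k}\rho^{k-j}e_j-h\sum_{j>k}e_j,\qquad 0<\rho<1 .$$

Blocks $j>k$ therefore move quickly away from the minimizer. During a short *ramp*, the gradient of block $k+1$ rises from $-h$ to $H$. The maximum in (3.1) then keeps that block slow forever. Lemma 1 in Appendix B shows when a single smooth convex function produces this whole sequence.

## 4 CONVERGENCE ANALYSIS

**Theorem 1 (lower bound).** *Let $\alpha,L>0$ be arbitrary. Let $0<h<H\le G$ satisfy $\psi\le\psi(h)$ on $[h,H]$. Put $\lambda=\psi(h)/\psi(H)$ and $\bar\psi(s)=\max_{[s,H]}\psi$. Suppose that $\gamma\in(0,1]$ satisfies one of the following:*

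*(a)* $\displaystyle \gamma>\frac{3h}{H}+\frac1{H\psi(h)}\int_h^H\bar\psi(s)\,ds$;

*(b) $\gamma\ge4/\log\lambda$ and $\lambda\ge\lambda_0$, where $\lambda_0$ is an absolute constant.*

*Then for every $T$ there are $f\in\mathcal F(L,G)$ in dimension $d\le CT^{1+\gamma}$ and a start with $0<\|\theta_1-\theta^*\|_\infty\le C$ such that (3.1) satisfies*

$$\min_{t\le T}f(\theta_t)-f(\theta^*)\ge c\,T^{-\gamma}\,\|\theta_1-\theta^*\|^2. \tag{4.1}$$

**Theorem 2 (upper bound).** *Suppose that*

$$\frac{\alpha L}{\Phi(0)}<\frac{2(1-\beta_1)}{1+\beta_1}. \tag{4.2}$$

*Then $1/\Lambda_G\le\gamma_G\le1$. If $\psi$ is strictly increasing on $[0,G]$, then $\mathcal E_T=\Theta(1/T)$.*

Combining the theorems gives two corollaries. All four statements are proved in Appendix A.

**Corollary 1.** *Under (4.2), $\gamma_\infty>0$ if and only if $\Lambda_\infty<\infty$. If $\psi$ is nondecreasing on $[0,h]$ and nonincreasing on $[h,\infty)$ for some $h>0$, then*

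$$\gamma_\infty=\frac1{\Lambda_\infty}=\frac{\lim_{s\to\infty}\psi(s)}{\psi(h)}. \tag{4.3}$$

**Corollary 2.** *Let $\Phi(s)=(s+\Delta)^a$ with $\Delta>0$, and assume (4.2). If $0\le a\le1$, then $\mathcal E_T=\Theta(1/T)$ for every $G$. If $a>1$, then $\gamma_\infty=0$. For $1<a<2$ and $c_a=a^a/(a-1)^{a-1}$, as $G\to\infty$,*

$$c_a-o(1)\le\gamma_G\,(G/\Delta)^{a-1}\le\frac{c_a}{2-a}+o(1).$$

## 5 EXAMPLES

Table 1 applies the results under (4.2), with $\Delta,\Delta'>0$. The logarithm and hyperbolic tangent are offset versions of candidates suggested in the ADA+ paper.

Table 1: Dimension-free rates for several adjustment functions.

| $\Phi(s)$ | Description | Result |
|---|---|---|
| $1$ | SGDM | $\Theta(1/T)$ |
| $\sqrt{s+\Delta}$, $(s+\Delta)^{1/4}$ | AdaPlus, Padam with offset | $\Theta(1/T)$ |
| $s+\Delta$, $\sqrt{s^2+\Delta}$ | AMSGrad | $\Theta(1/T)$ |
| $\Delta+\log(1+s)$, $\Delta+\tanh s$ | other concave choices | $\Theta(1/T)$ |
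| $\max\{\Delta,s-\Delta'\}$ | delayed linear adjustment | $\gamma_\infty=\Delta/(\Delta+\Delta')$ |
| $s^2+\Delta$ | AMSGrad without the root | $\gamma_\infty=0$ |

Every exponent in $[0,1]$ occurs. Small steps do not explain the slow rates. Indeed, SGDM with step $\alpha/\Phi(G)$, which is no larger than any step size in (3.1), has rate $O(1/T)$ on the same instances.

## 6 FUTURE WORK

1. **Exact exponents in the remaining cases.** We do not determine $\gamma_G$ for general $\Phi$ at finite $G$, or $\gamma_\infty$ for general non-unimodal $\psi$.
2. **Other variants.** Both theorems use the running maximum. Theorem 2 also needs (4.2), which we do not claim is optimal.

## 7 CONCLUSION

For the full-batch framework (3.1) on $\mathcal F(L,G)$, under (4.2), our contributions are:

- **A limit on adaptivity.** One positive dimension-free exponent serves all gradient bounds exactly when $s/\Phi(s)$ never falls by more than a fixed factor.
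- **An exact exponent.** When $\psi$ rises and then falls, the limiting exponent is $\psi(\infty)/\max\psi$.
- **A guarantee for concavity.** Every concave adjustment with a positive offset keeps the $1/T$ rate in terms of the initial distance.

## REFERENCES

- Alacaoglu, Malitsky, Mertikopoulos & Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
- Anonymous. ADA+: A generic framework with more adaptive explicit adjustment for learning rate. Manuscript.
- Besançon & Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.
- Chen & Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. 2018.
- Drori & Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.
- Heilman & Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
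- Lin et al. Can we remove the square-root in adaptive gradient methods? A second-order perspective. ICML, 2024.
- Liu, Nguyen, Ene & Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$. ICLR, 2023.
- Reddi, Kale & Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- Taylor & Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. COLT, 2019.
- Taylor, Hendrickx & Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
- Traoré & Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. Oper. Res. Lett., 2021.
- Vaswani et al. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). 2020.
- Yang, Li, Fatkhullin & He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. arXiv:2305.12475, 2023.
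- Zhang et al. Anon: Tunable adaptivity with convergence guarantees. arXiv:2605.02317, 2026.

## A PROOFS OF THE MAIN RESULTS

### A.1 PROOF OF THEOREM 1

Measure gradients in units of $H$ and lengths in units of $\alpha\psi(H)$. This replaces $\Phi(s)$ by $\Phi(Hs)/\Phi(H)$ and changes $L$ and the error ratio by constant factors. We may therefore assume $H=\alpha=\Phi(1)=1$. Write $\eta=h\in(0,1)$ and

$$V(\sigma)=\frac{\sigma}{\Phi(\max\{\eta,\sigma\})},\qquad -\eta\le\sigma\le1 .$$

Then $V(-\eta)=-\lambda$, $V(1)=1$ and $|V|\le\lambda$.

Consider numbers $\rho,\nu,q>0$ such that $\omega=\rho^2+\nu$ satisfies $\max\{\rho,\omega\}<q<1$. Consider also a continuous, piecewise $C^1$ function $\mu$ on $[-\eta,1]$ that decreases from $1$ to $\rho$. Put

$$S=-\mu',\qquad Q=\frac q\omega,\qquad U=\frac{\nu\lambda-(q-\omega)}{q-\rho}.$$

Call these data *admissible* if

$$\inf_{\sigma'\le\sigma}\big[S(\sigma')\mu(\sigma)-\nu V(\sigma)\big]>0, \tag{A.1}$$

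$$\mu(\sigma)U+(\sigma+\eta)\nu\lambda>\frac{q-\omega+\eta\nu\lambda}{1-q}\quad\text{for all }\sigma\in[-\eta,1]. \tag{A.2}$$

By Lemma 1, admissible data give the theorem with exponent $\log(1/q)/\log Q$, and hence with every larger exponent. It remains to choose them.

*Case (a).* Let $\bar V(\sigma)=\max_{[\sigma,1]}V\ge1$ and $J=\int_{-\eta}^1\bar V\ge1$. Since $\bar V=\lambda$ on $[-\eta,\eta]$, the hypothesis reads $\gamma\lambda>J+\eta\lambda$. Fix $J'>J$ with $\gamma\lambda>J'+\eta\lambda$. For small $\epsilon>0$, take

$$\rho=1-\epsilon,\qquad \nu=\frac\epsilon{J'},\qquad q=\omega^{\gamma/(1+\gamma)},\qquad \mu(\sigma)=1-\frac\epsilon J\int_{-\eta}^\sigma\bar V .$$

Then $q=Q^{-\gamma}$. As $\bar V$ is nonincreasing, the bracket in (A.1) is at least $\epsilon\bar V(\sigma)\big((1-\epsilon)/J-1/J'\big)$. So (A.1) holds for small $\epsilon$.

Put $y=(2-1/J')/(1+\gamma)$, and note that $\gamma y<1$. As $\epsilon\to0$,

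$$1-q\sim\gamma y\epsilon,\qquad q-\omega\sim y\epsilon,\qquad q-\rho\sim(1-\gamma y)\epsilon .$$

Thus $\max\{\rho,\omega\}<q<1$. The two sides of (A.2) converge uniformly to the two sides of

$$\frac{\lambda/J'-y}{1-\gamma y}>\frac{y+\eta\lambda/J'}{\gamma y}.$$

This inequality is equivalent to $\gamma\lambda>J'+\eta\lambda(1/y-\gamma)$, which holds because $1/y-\gamma\le1$.

*Case (b).* Take $\rho=1/\lambda$, $\nu=1/(10\lambda)$ and $q=1/20$. Choose $\sigma_0\in[0.9,1)$ with $V\le2$ on $[\sigma_0,1]$. Let $\mu$ interpolate linearly through $(-\eta,1)$, $(\sigma_0,1/2)$ and $(1,\rho)$. For large $\lambda$ we have $S\ge1/4$. The bracket in (A.1) is then at least $1/8-1/10$ for $\sigma\le\sigma_0$, and at least $1/(4\lambda)-1/(5\lambda)$ otherwise.

As $\lambda\to\infty$, we have $U\to1$, and the right side of (A.2) tends to $(1+2\eta)/19$ uniformly in $\eta$. The left side is at least $U/2$ for $\sigma\le\sigma_0$ and at least $(0.9+\eta)/10$ otherwise. So (A.2) holds once $\lambda$ exceeds an absolute constant. Finally $Q\sim\lambda/2$, so $\log20/\log Q\le4/\log\lambda$ for large $\lambda$. $\square$

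### A.2 PROOF OF THEOREM 2

We first use the usual Huber example (cf. Drori & Teboulle, 2014). In dimension one, let $f(x)=Lx^2/2$ for $|x|\le G/L$ and $f(x)=G|x|-G^2/(2L)$ otherwise. Each step has length at most $\alpha G/\Phi(0)$. From $\theta_1=2\alpha GT/\Phi(0)+2G/L$ we get $\theta_T\ge\theta_1/2$ and $f(\theta_T)\ge G\theta_1/4$. Hence $\mathcal E_T\ge c/T$ and $\gamma_G\le1$.

For the upper bounds, absorb $\alpha$ into $\Phi$, and assume $\theta^*=0$ and $f(0)=0$. Write

$$\beta=\beta_1,\quad R=\|\theta_1\|,\quad f_t=f(\theta_t),\quad A_t=\operatorname{diag}\Phi(s_t),\quad P_t=A_t^{-1},\quad D_t=A_t-A_{t-1},$$

with $A_0=A_1$. Define the energy and the coordinate path lengths by

$$E_t=\|g_t\|_{P_t}^2+\beta\|g_t-m_{t-1}\|_{P_t}^2,\qquad Y_{t,i}=\sum_{r\le t}|\theta_{r+1,i}-\theta_{r,i}|.$$

Since $m_t=g_t-\beta(g_t-m_{t-1})$, we have $\|m_t\|_{P_t}^2\le2E_t$. For $\gamma\in(0,1]$, put

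$$I=\sum_{t\le T}t^{\gamma-1}f_t,\qquad \Sigma=\sum_{t\le T}t^\gamma E_t,\qquad Z=\sum_{t\le T}t^{\gamma-1}\sum_iY_{t,i}^2D_{t,ii}.$$

As in potential proofs for gradient descent (Taylor & Bach, 2019), we combine distance, function value and gradient norm. The new step is to pay for the change of metric $Z$ with the decrease of $E_t$.

Fix a small $\epsilon>0$. The binomial series gives $t^\gamma-(t-1)^\gamma\le\gamma t^{\gamma-1}+(1-\gamma)t^{\gamma-2}$. Summation by parts and Lemma 2(ii)–(iii) therefore yield

$$T^\gamma f_{T+1}+(1-\epsilon)\Sigma\le\gamma I+CR^2. \tag{A.3}$$

Let $b=\beta/(1-\beta)$, $x_t=\theta_t-bP_{t-1}m_{t-1}$ and $W_t=\frac12\|x_t\|_{A_{t-1}}^2$. As in Alacaoglu et al. (2020), write $g_t=m_t+b(m_t-m_{t-1})$. Expanding the squares gives

$$\langle g_t,\theta_t\rangle=W_t-W_{t+1}+\tfrac12\|\theta_t\|_{D_t}^2+\tfrac{(1+b)^2}2\|m_t\|_{P_t}^2-\tfrac{b^2}2\|m_{t-1}\|_{P_{t-1}}^2 .$$

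We have $f_t\le\langle g_t,\theta_t\rangle$, $\theta_{t,i}^2\le(1+\epsilon)Y_{t,i}^2+C\theta_{1,i}^2$ and $\sum_tD_{t,ii}\le\Phi(G)$. Multiply the identity by $t^{\gamma-1}$, sum by parts, and use $\sum_tE_t\le CR^2$. With $X=\sum_{t\le T}(t+1)^{\gamma-2}W_{t+1}$, we obtain

$$I+(1-\gamma)X\le\tfrac{1+\epsilon}2Z+CR^2. \tag{A.4}$$

Also $\theta_t=x_{t+1}+(1+b)P_tm_t$, so $f_t\le\sqrt{2E_tW_{t+1}}+CE_t$. Young's inequality gives

$$t^{\gamma-1}\sqrt{2E_tW_{t+1}}\le\gamma(t+1)^{\gamma-2}W_{t+1}+\frac{t^\gamma+3}{2\gamma}E_t .$$

Summing, we get

$$I\le\gamma X+\frac\Sigma{2\gamma}+CR^2. \tag{A.5}$$

Add $\gamma$ times (A.4) to $1-\gamma$ times (A.5), and insert the result in (A.3):

$$T^\gamma f_{T+1}+\Big(\frac{1+\gamma}2-\epsilon\Big)\Sigma\le\frac{(1+\epsilon)\gamma^2}2Z+CR^2 .$$

Suppose that $\gamma<1/\Lambda_G$, or that $\gamma=1$ and $\psi$ is strictly increasing on $[0,G]$. In either case, Lemma 3 lets the $\Sigma$ term absorb the $Z$ term for small $\epsilon$, up to $CR^2$. Hence $f_{T+1}\le CR^2T^{-\gamma}$. $\square$

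### A.3 PROOF OF COROLLARY 1

Theorem 2 gives $\gamma_\infty\ge1/\Lambda_\infty$. If $\Lambda_\infty=\infty$, choose $h'<H$ with $\psi(h')/\psi(H)$ arbitrarily large, and let $h$ maximize $\psi$ on $[h',H]$. Theorem 1(b) with $G=H$ then gives $\gamma_\infty=0$.

In the unimodal case, apply Theorem 1(a) with $H=G\to\infty$. Here $\bar\psi=\psi$ on $[h,G]$, so the threshold in (a) tends to $\psi(\infty)/\psi(h)=1/\Lambda_\infty$. Together with $\gamma_G\le1$, this proves (4.3). $\square$

### A.4 PROOF OF COROLLARY 2

For $a\le1$, the function $\psi$ is strictly increasing. For $a>1$, it increases up to $h=\Delta/(a-1)$, where $\psi(h)=\Delta^{1-a}/c_a$, and then decreases to zero. These facts give the first two claims.

For $1<a<2$, we have $\psi(G)\sim G^{1-a}$, $G^{-1}\int_h^G\psi\sim G^{1-a}/(2-a)$ and $h/G=o(G^{1-a})$. Insert these in Theorems 2 and 1(a). $\square$

## B AUXILIARY LEMMAS

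### B.1 PROOF OF LEMMA 1

**Lemma 1.** *In the normalization of A.1, admissible data give the conclusion of Theorem 1 with $\gamma=\log(1/q)/\log Q$.*

*Proof.* We prescribe the gradients, compute the resulting iterates, and then interpolate them by a smooth convex function.

**Step 1: the gradients.** By (A.1) and uniform continuity, there are $c_0>0$ and $\iota\in(0,1/2)$ with

$$S(\sigma')\mu(\sigma)-\nu V(\sigma)\ge2c_0\qquad\text{whenever }\sigma'\le\sigma+\iota. \tag{B.1}$$

Split $[-\eta,1]$ into $M$ equal cells of length at most $\iota/3$, numbered $1,\dots,M$. Put $C_0=4\nu(\lambda+1)$ and fix an integer $K\ge\max\{2,2MC_0/c_0\}$.

Let $n\ge1$, and let $N$ be a large integer. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $n$, the step and the block.

Block $0$ has $n_0=\lceil N\omega^{-n}\rceil$ coordinates. Block $j\in\{1,\dots,n\}$ has $\lceil n_0\nu\omega^{j-1}\rceil$ coordinates. Write $[x,y]=\langle x,y\rangle/n_0$ and $b_k=\sum_{j\le k}\rho^{k-j}e_j$. Since $\omega=\rho^2+\nu$,

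$$[e_{k+1},e_{k+1}]=(1+o(1))\nu\omega^k,\qquad [b_k,b_k]=(1+o(1))\omega^k. \tag{B.2}$$

In phase $k$, the gradient is

$$g_t=\mu(\sigma_t)b_k+(\sigma_t+\eta)e_{k+1}-\eta\sum_{j>k}e_j ,$$

where $e_{n+1}=0$. The phase has two parts.

- In *hold* $k$, $\sigma_t=-\eta$. Hold $0$ lasts $N^2$ steps. Hold $k\ge1$ lasts $\lceil N^2(Q^k-Q^{k-1})\rceil$ steps.
- In *ramp* $k$, present for $k<n$, $\sigma_t$ increases from $-\eta$ toward $1$. It crosses cell $i$ in $NK^i$ equal increments. The value $\sigma=1$ gives the first gradient of hold $k+1$.

After hold $n$, add one final index $\bar T$ with the same gradient.

Feed these gradients to (3.1), and put

$$u_t=\theta_t-g_t/L,\qquad z_t=u_t-u_{t+1}.$$

Choose $\theta_1$ so that $u_1=N^2(U+1)e_0$. Note that (A.2) at $\sigma=-\eta$ gives $U>0$.

**Step 2: the displacements.** For $t>N$ in phase $k$, each coordinate of $z_t$ in block $j$ equals

$$\begin{cases}(1+o(1))\,\mu(\sigma_t)\rho^{k-j},&j\le k,\\ V(\sigma_t)+o(1),&j=k+1,\\ -\lambda+o(1),&j>k+1.\end{cases} \tag{B.3}$$

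To see this, note that each gradient coordinate changes by $O(1/N)$ per step. Hence $m_t=g_t+o(1)$, $v_t=|g_t|^p+o(1)$ and $s_t=\max_{r\le t}|g_r|+o(1)$. Since $z_t=m_t/\Phi(s_t)+(g_{t+1}-g_t)/L$, this proves (B.3) with additive errors.

For the relative error when $j\le k$, use

$$g_t-m_t=\beta_1^tg_1+\sum_{i=1}^{t-1}\beta_1^i(g_{t-i+1}-g_{t-i}).$$

In phase $l$, the increments in block $j$ are $O(\rho^{l-j}/N)$, and every completed phase has at least $N$ steps. The sum is therefore $O(\rho^{k-j}/N)\sum_i(\beta_1\rho^{-1/N})^i=o(\rho^{k-j})$. Also $\beta_1^t=o(\rho^k)$, because $t>N\max\{1,k\}$. This proves (B.3).

For $t\le N$, the entries of $z_t$ are bounded and have the signs of $g_1$.

**Step 3: convexity.** Define $F_{\bar T}=0$ and $F_t=F_{t+1}+\langle g_t,z_t\rangle$. By Step 2, $F_t$ is decreasing. We claim that

$$F_t\ge F_{t'}+\langle g_{t'},u_t-u_{t'}\rangle\qquad\text{for all }t,t'. \tag{B.4}$$

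Along ramp $l$, the derivative of $-g$ with respect to $\sigma$ is $\tau_l(\sigma)=S(\sigma)b_l-e_{l+1}$. Let $r>N$ be a step in phase $k$. From (B.2) and (B.3),

$$\begin{aligned}
[\tau_l(\sigma'),z_r]&=\mu(\sigma_r)\rho^{k-l-1}\omega^l\big(S(\sigma')\rho-\nu+o(1)\big)>0 &&(l<k),\\
[\tau_k(\sigma'),z_r]&=\omega^k\big(S(\sigma')\mu(\sigma_r)-\nu V(\sigma_r)+o(1)\big)\ge c_0\omega^k &&(\sigma'\le\sigma_r+\iota).
\end{aligned}\tag{B.5}$$

Both inequalities follow from (B.1), the first by taking $\sigma=1$.

If $t'<t$, then (B.4) says $\sum_{r=t'}^{t-1}[g_{t'}-g_r,z_r]\ge0$. Each $g_{t'}-g_r$ is zero or an integral of vectors covered by (B.5). So every term is nonnegative.

If $t<t'$, then (B.4) says $\sum_{r=t}^{t'-1}[g_r-g_{t'},z_r]\ge0$. Let $r$ be in phase $k$.

- On blocks $j\le k$, later gradients are no larger and $z_r>0$.
- On blocks $j>k+1$, later gradients are no smaller and $z_r<0$. The same is true of block $k+1$ during the hold.

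Thus every hold term is nonnegative. In ramp $k$, only block $k+1$ can contribute negatively, so every term is at least $-C_0\omega^k$.

It remains to sum the terms within one ramp $k$. Let $t''$ be the earlier of $t'$ and the first step of hold $k+1$. Let $\sigma''$ be its parameter on ramp $k$, lying in cell $i$. For $r<t''$ in cells $i-2,i-1,i$, we claim

$$[g_r-g_{t'},z_r]\ge[g_r-g_{t''},z_r]\ge c_0\omega^k(\sigma''-\sigma_r).$$

The second inequality follows from (B.5). The first is an equality if $t''=t'$. Otherwise $\sigma''=1$ and $\sigma_r\ge1/2$. Then $z_r>0$ on block $k+1$, and $[g_{t''}-g_{t'},z_r]\ge0$ block by block.

So negative terms can only come from cells before $i-2$, and there are at most $2NK^{i-3}$ of them. If any occurs, the sum also contains all $NK^{i-2}$ terms of cell $i-2$, each at least $c_0\omega^k/M$. By the choice of $K$, the total is nonnegative. This proves (B.4).

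**Step 4: the minimizer.** We claim that

$$F_t\le\langle g_t,u_t\rangle\qquad\text{for all }t. \tag{B.6}$$

The difference of the two sides does not change while $g_t$ is constant. It therefore suffices to consider ramp steps and $t=\bar T$.

Each ramp lasts $o(N^2)$ steps. By (B.3), throughout ramp $k$ every coordinate of $u_t$ in a block $j>k$ equals $N^2(\lambda+o(1))Q^k$.

Let $N^2U_k$ be the value of $[b_k,u_t]$ just after hold $k$. Then $U_0=U+o(1)$. From $b_{k+1}=\rho b_k+e_{k+1}$ and $(Q-1)\omega=q-\omega$, we get

$$U_{k+1}=\rho U_k+\big(\nu\lambda-(q-\omega)+o(1)\big)q^k .$$

Since $\rho<q$, it follows that $U_k=(U+o(1))q^k$. In particular (B.6) holds at $\bar T$.

Put $\chi=\eta\nu\lambda/(1-\omega)$. During ramp $k$,

$$N^{-2}[g_t,u_t]\ge\big(\mu(\sigma_t)U+(\sigma_t+\eta)\nu\lambda-\chi-o(1)\big)q^k .$$

A step of hold $l\ge1$ has $[g_r,z_r]\le(1+\chi+o(1))\omega^l$, and a step of ramp $l$ has $[g_r,z_r]=O(\omega^l)$. Summing over the remaining steps gives

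$$\frac{F_t}{n_0N^2}\le\Big((1+\chi)\frac{q-\omega}{1-q}+o(1)\Big)q^k .$$

The quantity $\chi+(1+\chi)(q-\omega)/(1-q)$ equals the right side of (A.2). So (B.6) holds for large $N$. We now fix $N$, independently of $n$.

**Step 5: the function.** As in smooth convex interpolation (Taylor et al., 2017), define

$$\tilde f(u)=\max\Big\{0,\ \max_t\big(F_t+\langle g_t,u-u_t\rangle\big)\Big\},\qquad f(\theta)=\min_u\Big\{\tilde f(u)+\frac L2\|\theta-u\|^2\Big\}.$$

The Moreau envelope $f$ is convex and $L$-smooth. Its gradients lie in the convex hull of $0$ and the $g_t$, so $\|\nabla f\|_\infty\le1$. By (B.6), $f(0)=0=\min f$.

By (B.4), $\tilde f(u_t)=F_t$ and $L(\theta_t-u_t)=g_t\in\partial\tilde f(u_t)$. Hence $\nabla f(\theta_t)=g_t$ and $f(\theta_t)\ge F_t$. The prescribed sequence is therefore the actual run of (3.1) on $f$.

Let $n\ge1$ be the least integer with $Q^{n-1}\ge T$. The first $T$ steps precede hold $n$, so for $t\le T$,

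$$f(\theta_t)\ge\tfrac12n_0N^2(1-1/Q)q^n\ge c\,n_0T^{-\gamma}.$$

Finally, $0<\|\theta_1\|_\infty\le C$ and $d\le Cn_0\le CT^{1+\gamma}$, because $\omega=Q^{-1-\gamma}$. Thus $\|\theta_1\|^2\le Cn_0$, and (4.1) follows. $\square$

### B.2 PROOF OF LEMMA 2

We use the notation of A.2 and write $\psi_{t,i}=\psi(s_{t,i})$.

**Lemma 2.** *Under (4.2):*

*(i) $\sum_i\psi_{t,i}^2D_{t,ii}\le E_{t-1}-E_t$ for $t\ge2$;*

*(ii) $\sum_tE_t\le CR^2$ and $\sup_tf_t\le CR^2$;*

*(iii) $\sum_{t\le T}t^\gamma(f_t-f_{t+1})\ge(1-\epsilon)\Sigma-C_\epsilon R^2$ for every $\epsilon\in(0,1)$.*

*Proof.* Put $w_t=g_t-m_{t-1}$ and $\delta_t=g_{t+1}-g_t$. Then $g_t=m_t+\beta w_t$ and $w_{t+1}=\beta w_t+\delta_t$. Cocoercivity of $\nabla f$ gives

$$\langle\delta_t,P_tm_t\rangle\le-\frac{\|\delta_t\|^2}L\le-\frac{\Phi(0)}L\|\delta_t\|_{P_t}^2 .$$

Expand, maximize over $w_t$, and apply (4.2):

$$\begin{aligned}
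&\|g_{t+1}\|_{P_t}^2+\beta\|w_{t+1}\|_{P_t}^2-E_t\\
&\quad=2\langle\delta_t,P_tm_t\rangle+(1+\beta)\big(\|\delta_t\|_{P_t}^2+2\beta\langle\delta_t,P_tw_t\rangle-\beta(1-\beta)\|w_t\|_{P_t}^2\big)\\
&\quad\le\Big(\frac{1+\beta}{1-\beta}-\frac{2\Phi(0)}L\Big)\|\delta_t\|_{P_t}^2\le-c\|\delta_t\|^2 .
\end{aligned}$$

Since $P_{t+1}\preceq P_t$, it follows that

$$E_t-E_{t+1}\ge c\|\delta_t\|^2+\|g_{t+1}\|_{P_t-P_{t+1}}^2. \tag{B.7}$$

If $D_{t+1,ii}>0$, then $v_{t+1,i}$ is a new maximum, which forces $|g_{t+1,i}|\ge s_{t+1,i}$. Coordinate $i$ then contributes at least $\psi_{t+1,i}^2D_{t+1,ii}$ to the last term. This proves (i).

By convexity and Young's inequality,

$$f_t-f_{t+1}\ge\langle g_t+\delta_t,P_t(g_t-\beta w_t)\rangle\ge(1-\epsilon)E_t-C_\epsilon\big(\|\delta_t\|^2+\|w_t\|^2\big). \tag{B.8}$$

Moreover,

$$\|w_{t+1}\|^2\le\beta\|w_t\|^2+\|\delta_t\|^2/(1-\beta). \tag{B.9}$$

Smoothness bounds $f_1$, $E_1$ and $\|w_1\|^2$ by $CR^2$. So (B.7) and (B.9) give $\sum_t(\|\delta_t\|^2+\|w_t\|^2)\le CR^2$. Summing (B.8) with $\epsilon=1/2$ proves (ii).

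Next, (B.7) gives $c\sum_tt\|\delta_t\|^2\le\sum_tE_t\le CR^2$. By (B.9), also $\sum_tt\|w_t\|^2\le CR^2$. Multiplying (B.8) by $t^\gamma\le t$ and summing proves (iii). $\square$

### B.3 PROOF OF LEMMA 3

**Lemma 3.** *Under (4.2), $Z\le\Lambda_G^2(1+\gamma)\Sigma+CR^2$. If $\gamma=1$ and $\psi$ is strictly increasing on $[0,G]$, then $Z\le(2-\zeta)\Sigma+CR^2$ for some constant $\zeta>0$.*

*Proof.* Fix a coordinate, drop its index, and put $\xi_r=|m_r|/A_r$. Let $\bar v_r$ be the moving average of $|g_r|^p$ with any decay $\beta'\in[0,1)$, started at zero. Then $|g_r|^p-\bar v_r=\frac{\beta'}{1-\beta'}(\bar v_r-\bar v_{r-1})$. As $A_r^{-p}$ is nonincreasing, summation by parts gives

$$0\le\sum_{r\le t}A_r^{-p}\big(|g_r|^p-\bar v_r\big)\le\frac{\beta'}{1-\beta'}\,\Phi(0)^{-p}\max_{r\le t}\bar v_r .$$

Use the left inequality with $\beta'=\beta_1$, for which $|m_r|^p\le\bar v_r$ by Jensen's inequality. Use the right one with $\beta'=\beta_2$. Since $v_r\le s_r^p$ and $s_t\le\Phi(G)\psi_t$,

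$$\Big(\frac{Y_t}t\Big)^p\le\frac1t\sum_{r\le t}\xi_r^p\le\frac1t\sum_{r\le t}\psi_r^p+\frac{C_1}t\psi_t^p \tag{B.10}$$

for a constant $C_1$. In particular $Y_t\le\Lambda_G(t+C_1)\psi_t$.

Restore the coordinate index. Lemma 2(i)–(ii) and summation by parts give

$$\sum_{t\le T}t^{\gamma-1}(t+C_1)^2\sum_i\psi_{t,i}^2D_{t,ii}\le(1+\gamma)\Sigma+CR^2, \tag{B.11}$$

because consecutive weights differ by at most $(1+\gamma)t^\gamma+C$. This proves the first claim.

For the second claim, we have $\Lambda_G=1$. Let $\zeta\in(0,1/8)$ and $t_0=\max\{2,C_1/\zeta\}$, and again fix a coordinate. Call $t\ge t_0$ *critical* if $Y_t>(1-\zeta)t\psi_t$. For a critical $t$, put $t'=\lfloor t/2\rfloor$. We need two facts.

First, (B.10) gives $\psi_t^p-\psi_{t'}^p\le3(p+1)\zeta\,\psi(G)^p$. On $[0,G]$, strict monotonicity makes $\Phi$ a uniformly continuous function of $\psi^p$. Hence $A_t-A_{t'}\le\varpi(\zeta)$, where $\varpi$ depends only on $\Phi,G,p$ and $\varpi(\zeta)\to0$ as $\zeta\to0$.

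Second, $Y_t-Y_{t'}\ge(1-\zeta)t\psi_t-(t/2+C_1)\psi_t\ge t\psi_t/4$. By Cauchy–Schwarz,

$$t^2\psi_t^2\le16\sum_{t'<r\le t}r\xi_r^2 .$$

Apply both facts to the last critical time $t\le T$ in each range $[2^j,2^{j+1})$. All earlier critical times of that range lie in $(t',t]$, and each index belongs to at most two such intervals. Therefore

$$\sum_{t\le T\text{ critical}}t^2\psi_t^2D_t\le32\,\varpi(\zeta)\sum_{r\le T}r\xi_r^2 .$$

For $t\ge t_0$ we have $Y_t\le(1+\zeta)t\psi_t$, so

$$Y_t^2\le\big((1-\zeta)^2+4\zeta\,\mathbf 1_{t\text{ critical}}\big)t^2\psi_t^2 .$$

The times $t<t_0$ contribute at most $CR^2$ to $Z$, by Lemma 2(i). Now sum over coordinates, using (B.11) and $\sum_i\xi_{r,i}^2\le2E_r/\Phi(0)$:

$$Z\le\Big(2(1-\zeta)^2+\frac{256\,\zeta\,\varpi(\zeta)}{\Phi(0)}\Big)\Sigma+CR^2 .$$

For small enough $\zeta$, the coefficient is at most $2-\zeta$. $\square$
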